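\documentclass{amsart}
\usepackage[a4paper, left=3cm, right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\N{{\mathbb N}}
\def\Pr{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Strategy-free signals]{Strategy-free signals for single-server Jackson networks: the total count or the whole state up to symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Customers arriving at an open Jackson network of single-server nodes receive a signal about the queue lengths and then join or balk. What they can infer from the signal depends in general on the strategy of the other customers. We determine all the signals, deterministic or random, for which it does not. For every routing matrix and all service rates they are, up to irrelevant noise, the total number of customers and the whole state modulo a group of symmetries of the network. As a consequence, in a first-come first-served tandem network only the total number and the whole state provide a dominant strategy for every bounded non-increasing utility of the vector of sojourn times.
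\end{abstract}


\maketitle

\section{Introduction}\label{sc:introduction}
The economic theory of queues treats the input of a service system as the outcome of individual decisions. Each arriving customer weighs a reward against the delay she expects, and joins or balks. The two basic models are that of \cite{naor}, where she sees the state, and that of \cite{edelson}, where she sees nothing. Their many descendants are surveyed by \cite{hassin:haviv} and \cite{hassin}.

In a network the customer is usually between these extremes. A patient may be told how many people are in the clinic, or in each ward, or at the reception desk. She has to infer the rest from the stationary distribution, which depends on how everybody else reacts to the same information. This circularity is the main difficulty of partially observable models. It is present in a single queue with a hidden residual service time \citep{kerner}, in the design of signals \citep{lingenbrink}, and in tandem queues where a line is seen only on reaching it \citep{snitkovsky}; see also \cite{dauria}.

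\cite{dauria:kanta} found a case in which the difficulty disappears. If the customers of a two-node tandem network are told the total number present, their belief about the two queues does not depend on the threshold used by the others, and this leads to a dominant threshold. The threshold result was extended to longer lines by \cite{kim} and to overtaking-free networks by \cite{barbato}. These works keep the signal and enlarge the network. Here we ask which signals have the property on which they rest, and in which networks. We call such signals \emph{strategy-free}.

We give the complete answer for open Jackson networks of single-server nodes, with arbitrary routing and service rates. Apart from irrelevant noise, a strategy-free signal is either the total count or the whole state modulo a group of symmetries of the network. Thus, if it carries any information that separates just one pair of states with the same total, it must disclose the unordered list of all queue lengths in every state. In a tandem network there are only two strategy-free signals. The one chosen by \cite{dauria:kanta} is therefore the only kind of partial information that gives a dominant strategy for all preferences over sojourn times.

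That the listed signals are strategy-free is classical. For the total count it follows from the product form of \cite{jackson}, which also underlies the aggregation theorem of \cite{chandy}. That symmetries give exact reductions of a Markov chain is standard, see for instance \cite{simon}. Our contribution is the converse. Its first step, that a strategy-free signal determines the total count, amounts to the minimal sufficiency of the count for the arrival rate, as noted for example by \cite{casamayor}. The work lies in excluding what is between the count and the whole state. We show that a strategy-free signal finer than the count defines a lumping, in the sense of \cite{kemeny}, of the time-reversed network of \cite{kelly}. Lumpings of reversed chains are related to the exact lumpability of \cite{buchholz}, see \cite{marin}. We then show that this lumping comes from symmetries, which need not be true of lumpings of general Markov chains.

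Section \ref{sc:model} describes the model. Section \ref{sc:balance} turns the property of being strategy-free into local conditions, and Section \ref{sc:lumping} deduces lumpability from them. The symmetries are constructed in Section \ref{sc:symmetries}. Section \ref{sc:main} contains the main theorem and its consequence for dominant strategies.

\section{The model}\label{sc:model}
The network has nodes $1,\dots,J$, and the index $0$ stands for the outside. Node $i$ has unlimited waiting room and one exponential server of rate $\mu_i>0$. Customers are routed by an irreducible stochastic matrix $(p_{ij})_{0\le i,j\le J}$ with zero diagonal, so $p_{0j}$ is the probability of entering at $j$ and $p_{i0}$ that of leaving after a service at $i$. Let $(v_i)$ be the invariant vector of this matrix with $v_0=1$, and put $\mu_0=1$ and $w_i=v_i/\mu_i$.

The state is the vector $x\in E=\N^J$ of queue lengths, customers in service included. We write $|x|=x_1+\dots+x_J$ and call $E_k=\{x:|x|=k\}$ the \emph{level} $k$. The unit vectors are $e_1,\dots,e_J$, and $e_0=0$. A \emph{symmetry} is a permutation $g$ of $\{0,\dots,J\}$ such that $g(0)=0$, $\mu_{g(i)}=\mu_i$ and $p_{g(i)g(j)}=p_{ij}$ for all $i,j$. It acts on states by $(gx)_{g(i)}=x_i$.

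Potential customers form a Poisson process of a fixed rate $\lambda>0$. A \emph{signal} consists of a countable set of messages $s$ and of functions $\sigma_s\ge0$ on $E$, none identically zero, with $\sum_s\sigma_s=1$. A customer who arrives in state $x$ receives the message $s$ with probability $\sigma_s(x)$. A \emph{strategy} $q$ assigns to each message a probability $q(s)$ of joining. When everybody uses $q$, customers enter at rate
$$
r_q(x)=\lambda\sum_s q(s)\,\sigma_s(x).
$$
The strategy is \emph{stable} if the chain started empty is positive recurrent, and then $\pi_q$ denotes its stationary law. Since Poisson arrivals see time averages, the \emph{belief} of a customer who receives a message $s$ of positive probability is
$$
\pi_q(x\,|\,s)=\frac{\pi_q(x)\,\sigma_s(x)}{\sum_y\pi_q(y)\,\sigma_s(y)} .
$$
The signal is \emph{strategy-free} if, for each $s$, this belief is the same for all stable strategies under which $s$ has positive probability.

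We say that a signal \emph{reveals} a partition of $E$ if every $\sigma_s$ is a multiple of the indicator of one of its classes. The message then consists of the class and of noise that carries no further information. We are going to prove that a signal is strategy-free exactly when it reveals
$$
\text{the partition into levels}\qquad\text{or}\qquad\text{the partition into the orbits of a group of symmetries.}
$$

\begin{remark}
The zero diagonal is only a normalization. If $0<p_{ii}<1$, the queue length process does not change when the loop is removed, $\mu_i$ is replaced by $\mu_i(1-p_{ii})$ and $p_{ij}$ by $p_{ij}/(1-p_{ii})$.
\end{remark}

\begin{remark}\label{rm:infinite}
The result is false for infinite-server nodes. With three identical such nodes in parallel, the signal $(x_1,x_2+x_3)$ is strategy-free, because $x_2$ is conditionally binomial under every strategy. Its classes are neither levels nor orbits.
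\end{remark}

\section{Balance equations under a strategy-free signal}\label{sc:balance}
Let $m(x)=\prod_{i\ge1} w_i^{x_i}$. If $q$ is stable and $r_q$ takes a constant value $r_k$ on each level $k$, then by \cite{jackson}
\begin{equation}\label{eq:product}
\pi_q(x)=\pi_q(0)\,m(x)\prod_{k<|x|}r_k .
\end{equation}
For other strategies we study the density $\pi_q/m$. Put
$$
b_{ij}=\frac{v_j\,p_{ji}}{w_i},\qquad 0\le i,j\le J ,
$$
so that $\sum_j b_{ij}=\mu_i$. These are the rates of the \emph{reversed network}, with its arrival rate normalized to one. Let $F_k$ be the space of real functions on $E_k$. We define $A:F_{k-1}\to F_k$, $D:F_{k+1}\to F_k$ and $H:F_k\to F_k$ by
\begin{gather*}
Af(x)=\sum_{i:\,x_i>0}b_{i0}\,f(x-e_i),\qquad Df(x)=\sum_{j\ge1}b_{0j}\,f(x+e_j),\\
Hf(x)=\sum_{i:\,x_i>0}\Big(\mu_if(x)-\sum_{j\ge1}b_{ij}\,f(x-e_i+e_j)\Big).
\end{gather*}
Dividing the balance equations by $m(x)$, we see that $f=\pi_q/m$ satisfies
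\begin{equation}\label{eq:balance}
Hf-Df=A(r_qf)-r_qf\qquad\text{on }E\setminus\{0\}.
\end{equation}
On constant functions we have $D1=1$ and $A1=H1=\beta$, where
$$
\beta(x)=\sum_{i:\,x_i>0}b_{i0}.
$$
For $f\in F_k$ let $\av f=\sum_{x\in E_k}m(x)f(x)$.

\begin{lemma}\label{lm:operators}
Let $k\ge1$.
\begin{itemize}
\item[(a)] $\av{Ah}=\av h$ for $h\in F_{k-1}$, and $\av{Hf}=\av{Df}$ for $f\in F_k$.
\item[(b)] $A$ is injective on $F_{k-1}$ and $H$ is invertible on $F_k$. Hence $U=H^{-1}A$ is injective, and $U1=1$.
\item[(c)] The only solutions $h\in F_k$ of $DUh=h$ are the constants.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first identity follows from $\sum_{i\ge1}w_ib_{i0}=\sum_i p_{0i}=1$. Since $m(x)b_{ij}=m(x-e_i+e_j)\mu_jp_{ji}$, both sides of the second one are equal to $\sum_{y\in E_k}m(y)f(y)\sum_{j:\,y_j>0}\mu_jp_{j0}$.

(b) Identify $h$ with the polynomial $\hat h(\xi)=\sum_xh(x)\xi_1^{x_1}\cdots\xi_J^{x_J}$. Then $A$ is multiplication by the nonzero form $\sum_ib_{i0}\xi_i$, so it is injective. The matrix $-H$ generates the reversed network on $E_k$, without arrivals and killed at the first departure. This departure is certain to occur, so $H$ is invertible.

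(c) The number $Uh(x)$ is the mean of $h$ at the state left by that departure. So $DU$ is a stochastic matrix on $E_k$, a step of which adds one customer to the reversed network and waits for a departure. With positive probability the new customer goes to any prescribed node and then one of the old customers leaves. Thus every state of $E_k$ leads to every other in $k$ steps, and $DU$ is irreducible.
\end{proof}

From now until the end of Section \ref{sc:symmetries} we assume that the signal is strategy-free.

\begin{lemma}\label{lm:level}
The support of each $\sigma_s$ lies in one level, and $\pi_q/m$ is constant on it for every stable $q$.
\end{lemma}
\begin{proof}
For small $\varepsilon>0$ the strategy $q\equiv\varepsilon$ is stable, and by \eqref{eq:product} the belief is proportional to $(\lambda\varepsilon)^{|x|}m(x)\sigma_s(x)$. As it does not depend on $\varepsilon$, the support lies in one level and the belief is proportional to $m\sigma_s$. Under any other stable strategy either the belief is the same or $\pi_q$ vanishes on the support.
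\end{proof}

Let $\sim$ be the finest equivalence relation for which the support of each $\sigma_s$ lies in one class. We call its classes \emph{blocks}. By Lemma \ref{lm:level}, each block lies in one level and $\pi_q/m$ is constant on blocks. Let $M_k\subset F_k$ be the space of functions that are constant on blocks, and let $d_k=\dim M_k$ be the number of blocks of level $k$. Let $L_k$ be the span of the functions $\sigma_s$ supported in $E_k$. The indicator of a block is the sum of the $\sigma_s$ supported in it, and $L_k$ is finite-dimensional, so $M_k\subset L_k$.

We use two averages of a function $f\in F_k$, the second one for $k\ge1$:
$$
\bar f=\av f/\av 1,\qquad c(f)=\av{Df}/\av{D1}.
$$
Both are nonnegative when $f\ge0$, and both equal $1$ when $f=1$.

\begin{lemma}\label{lm:local}
The following hold for all $k\ge0$, with $k\ge1$ in {\rm(c)}.
\begin{itemize}
\item[(a)] $UL_k\subset M_{k+1}$.
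\item[(b)] $DM_{k+1}\subset M_k$.
\item[(c)] $Hf-c(f)\beta\in M_k$ for $f\in M_k$.
\item[(d)] $Ah-\bar h\beta\in M_{k+1}$ for $h\in M_k$.
\end{itemize}
\end{lemma}
\begin{proof}
For a finitely supported function $h$ on $E$, the equation $H\varphi-D\varphi=Ah-h$ on $E\setminus\{0\}$ has a unique finitely supported solution $\varphi=\Phi h$. It is found by inverting $H$ level by level from the top. If $h\in F_k$, extended by zero, the components of $\Phi h$ on those of the levels $k+1$, $k$ and $k-1$ that are positive are, respectively,
\begin{equation}\label{eq:components}
Uh,\qquad Vh:=H^{-1}(DUh-h),\qquad H^{-1}DVh .
\end{equation}

We show by induction on $k$ that $\Phi h$ is constant on blocks for all $h\in L_k$. Fix a message $s$ of level $k$. Let $q$ be the strategy that joins on $s$ and on all messages of lower levels, and balks otherwise. It is stable, since the population never exceeds $k+1$, and all states of level $k$ have positive probability. Let $f=\pi_q/m$, let $f_l$ be its part on level $l$, and let $a>0$ be its value on the support of $\sigma_s$. By \eqref{eq:balance}, on $E\setminus\{0\}$,
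$$
f=\Phi(r_qf)=\lambda\sum_{l<k}\Phi f_l+\lambda a\,\Phi\sigma_s .
$$
The function $f$ is constant on blocks. So is each $\Phi f_l$, by the induction hypothesis, because $f_l\in M_l\subset L_l$. Hence so is $\Phi\sigma_s$. In particular (a) holds.

For $k=0$, parts (b) and (d) are trivial. For $k\ge1$ consider the spaces
$$
M_k^0=\{h\in M_k:\av h=0\},\qquad M_k^*=\{f\in M_k:c(f)=0\}=\{f\in M_k:\av{Hf}=0\},
$$
both of dimension $d_k-1$. By \eqref{eq:components} and Lemma \ref{lm:operators}(a), $V$ maps $M_k$ into $M_k^*$. By Lemma \ref{lm:operators}(c) its kernel consists of the constants, so $VM_k=M_k^*$. Using this at level $k+1$ with the third component in \eqref{eq:components}, we get $H^{-1}DM_{k+1}^*\subset M_k$. As $\av{Df}=0$ for $f\in M_{k+1}^*$, in fact
\begin{equation}\label{eq:down}
H^{-1}DM_{k+1}^*\subset M_k^* .
\end{equation}
If $h\in M_k^0$, then $Uh\in M_{k+1}^*$, and therefore $H^{-1}h=H^{-1}DUh-Vh\in M_k^*$. Comparing dimensions gives the first of the relations
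\begin{equation}\label{eq:three}
HM_k^*=M_k^0,\qquad DM_{k+1}^*\subset M_k^0,\qquad AM_k^0\subset M_{k+1}^0 .
\end{equation}
The second follows from the first and \eqref{eq:down}. The third follows from $AM_k^0=HUM_k^0\subset HM_{k+1}^*$. Applying \eqref{eq:three} to $f-c(f)$ and to $h-\bar h$ gives (b), (c) and (d).
\end{proof}

\section{Lumpability of the reversed network}\label{sc:lumping}
In this section and the next we assume in addition that some level contains more than one block. In particular $J\ge2$. For the total count, the terms with $\beta$ in Lemma \ref{lm:local} are what makes (c) and (d) true. We show that under the present assumption they can be dropped.

\begin{lemma}\label{lm:growth}
The number of blocks $d_k$ tends to infinity.
\end{lemma}
\begin{proof}
By \eqref{eq:three} and the injectivity of $A$, the sequence $d_k$ is non-decreasing. Let $d_k\ge2$.

Suppose first that $b_{j0}=0$ for some node $j$. Then all functions in $AM_k^0$ vanish at $(k+1)e_j$. On the other hand $M_{k+1}^0$ contains a function without zeros, namely the indicator of a block minus its average. Hence $d_{k+1}>d_k$, and we can iterate.

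Suppose now that $b_{j0}>0$ for all nodes, and take $h\ne0$ in $M_k^0$. Then $A^lh\in M_{k+l}^0$ for all $l$, and it suffices to show that the number of values of $A^lh$ is unbounded. Set $\xi_1=1$ and split $\hat h=h_a+h_{a+1}+\cdots$ into homogeneous parts in $\xi_2,\dots,\xi_J$, indexed by degree, with $h_a\ne0$. Let $\psi=\sum_{i\ge2}b_{i0}\xi_i/b_{10}\neq0$. The values of $b_{10}^{-l}A^lh$ are the coefficients of degree at most $k+l$ of $(1+\psi)^l\hat h$. The part of degree $a+n$ of this polynomial is
$$
\sum_{t=0}^n\binom{l}{n-t}\psi^{n-t}h_{a+t}.
$$
Choose a monomial that occurs in $\psi^nh_a$. Its coefficient in this sum is a polynomial in $l$ of degree exactly $n$. For any $N$, the polynomials obtained for $n=0,\dots,N$ take distinct values when $l$ is large, and then $d_{k+l}>N$.
\end{proof}

\begin{lemma}\label{lm:beta}
The function $\beta$ is constant on blocks.
\end{lemma}
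\begin{proof}
Suppose that $x\sim y$ are in level $k$ and $\Delta=\beta(x)-\beta(y)>0$. By Lemma \ref{lm:local}(d), $A\one_B(x)>A\one_B(y)$ for every block $B$ of level $k-1$. So every such block contains one of the states $x-e_i$, and $d_{k-1}\le J$. By Lemma \ref{lm:growth} we may therefore choose $x,y$ with $k$ maximal. Then $\beta$ is constant on the blocks of all higher levels.

Let $I=\{j:b_{0j}>0\}$. For $n\ge1$ we apply $D^n$ to the indicators of the sets $\{\beta=t\}$ in $E_{k+n}$. By Lemma \ref{lm:local}(b), the set of values of $\beta$ that can be obtained by adding $n$ customers at nodes of $I$ is the same from $x$ as from $y$.

Comparing the minima for $n=1$ gives $\beta(y+e_j)\ge\beta(x)$ for all $j\in I$. Hence $y_j=0$ and $b_{j0}\ge\Delta$ for all $j\in I$. Comparing the maxima for $n=J$ then gives
$$
\sum_{j\in I:\,x_j>0}b_{j0}=\Delta .
$$
So exactly one node $j\in I$ has $x_j>0$, and $b_{j0}=\Delta=\min_{i\in I}b_{i0}$. If $I$ had other elements, the maxima for $n=1$ would be $\beta(x)+\max_{i\in I}b_{i0}$ and $\beta(y)+\max_{i\in I}b_{i0}$, which differ. Thus $I=\{j\}$ and $Df(z)=f(z+e_j)$. Lemma \ref{lm:local}(b) now says that $z\sim z'$ implies $z+e_j\sim z'+e_j$.

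Since $J\ge2$ and the routing is irreducible, there is a node $l\notin\{0,j\}$ with $b_{jl}>0$. The states $y+e_l$ and $y+e_j$ are not equivalent. Otherwise we would also have $y+e_l+e_j\sim y+2e_j$, and hence
$$
\beta(y+e_l)=\beta(y+e_j)=\beta(y+2e_j)=\beta(y+e_l+e_j)=\beta(y+e_l)+\Delta .
$$
Let $f$ be the indicator of the block of $y+e_l$. By Lemma \ref{lm:local}(c) and the maximality of $k$ we have $Hf\in M_{k+1}$, so $Hf(x+e_j)=Hf(y+e_j)$. Since $x_j>0$ and $y_j=0$, the definition of $H$ gives
\begin{align*}
Hf(x+e_j)&=HDf(x),\\
Hf(y+e_j)&=HDf(y)+\mu_jf(y+e_j)-\sum_{i\ge1}b_{ji}f(y+e_i)\le HDf(y)-b_{jl}.
\end{align*}
Hence $HDf(x)<HDf(y)$. But $Df$ is a nonnegative element of $M_k$, and Lemma \ref{lm:local}(c) gives $HDf(x)-HDf(y)=c(Df)\Delta\ge0$. This is a contradiction.
\end{proof}

A \emph{move} is a pair $(i,j)$ with $b_{ij}>0$. It has \emph{source} $i$, \emph{target} $j$ and \emph{rate} $b_{ij}$. It is available at $x$ if $i=0$ or $x_i>0$, and it leads to $x-e_i+e_j$. A \emph{path} is a sequence of states joined by moves.

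\begin{corollary}\label{cor:lump}
If $x\sim y$ and $B$ is a block that does not contain them, the total rate of the moves into $B$ is the same from $x$ as from $y$.
\end{corollary}
\begin{proof}
By Lemmas \ref{lm:local} and \ref{lm:beta}, the operators $A$, $D$ and $H$ preserve the property of being constant on blocks. According to the level of $B$, the total rate is $A\one_B$, $D\one_B$, $-H\one_B$ or zero.
\end{proof}

It follows that any path from $x$ has a \emph{copy} from any $y\sim x$. This is a path that runs through the same succession of blocks, with the moves inside a block left out.

The \emph{shape} of a state $x$ is the multiset $\{x_1,\dots,x_J\}$.

\begin{lemma}\label{lm:shape}
Equivalent states have the same shape.
\end{lemma}
\begin{proof}
The \emph{depth} of $i\in\{0,\dots,J\}$ is the least number of moves that take a customer from $i$ to $0$. For $n\le|x|$, the length of a shortest path from $x$ to the level $|x|-n$ is the sum of the $n$ smallest depths of the customers in $x$. By copying paths we see that these lengths are constant on blocks. Hence equivalent states have the same number of customers at each depth.

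Fix $\delta\ge1$, and call a move a $\delta$-move if its source has depth $\delta$ and its target has depth $\delta-1$. A $\delta$-move changes the numbers of customers by depth, and is recognized by the change it makes. So the copy of a $\delta$-move is a $\delta$-move, and by Corollary \ref{cor:lump} the total rate of the available $\delta$-moves is constant on blocks.

This rate is a sum of positive terms, one for each nonempty node of depth $\delta$. A $\delta$-move therefore lowers it exactly when it empties its source. Consider the paths of $\delta$-moves from $x$ along which the rate falls $n$ times. They exist if and only if at least $n$ nodes of depth $\delta$ are nonempty. Their least length is then the sum of the $n$ smallest positive queue lengths at that depth. By copying paths again, equivalent states have the same positive queue lengths at depth $\delta$, counted with multiplicity.
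\end{proof}

\section{Blocks and symmetries}\label{sc:symmetries}
Passing from $x$ to $x-e_i+e_j$, with $i\ne j$, changes the polynomial $\sum_{l\ge1}t^{x_l}$ by
\begin{equation}\label{eq:shape}
(t-1)\big(t^{x_j}-t^{x_i-1}\big),
\end{equation}
where a power that refers to the index $0$ is omitted. So the shape changes unless $i,j\ge1$ and $x_i=x_j+1$. When it changes, the two shapes tell whether the source or the target is $0$, and they determine the queue lengths at the nodes involved. If the queue lengths of $x$ are distinct, they determine $i$ and $j$.

We call $x$ \emph{spread} if the numbers $0,x_1,\dots,x_J$ differ pairwise by at least $4$.

\begin{lemma}\label{lm:spread}
If $x$ is spread and $y\sim x$, then $y=gx$ for a symmetry $g$.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:shape}, $y=gx$ for a permutation $g$ that fixes $0$. Let $i\ne j$. The states with the shape of $x-e_i+e_j$ form a union of blocks that does not contain $x$. By \eqref{eq:shape}, the total rate into this set is $b_{ij}$ from $x$ and $b_{g(i)g(j)}$ from $y$. These are equal by Corollary \ref{cor:lump}. So $g$ preserves $\mu_i=\sum_jb_{ij}$ and the irreducible stochastic matrix $b_{ij}/\mu_i=v_jp_{ji}/v_i$. It then preserves the invariant vector $(v_i)$ of this matrix, and hence also $(p_{ij})$.
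\end{proof}

For a symmetry $g$ let $Z_g=\{z\in E:gz\sim z\}$. We want to show that $Z_g=E$ as soon as $Z_g$ contains one spread state. The tool is the following variant of the zero forcing rule used in the control of networks \citep{burgarth}.

\begin{lemma}\label{lm:force}
Take a path of shape-changing moves from $x\in Z_g$ to $z$. If every path from $x$ with the same sequence of shapes ends in $Z_g\cup\{z\}$, then $z\in Z_g$.
\end{lemma}
\begin{proof}
For $y$ with the shape of $x$, consider the paths from $y$ with the given sequence of shapes. Let $Kf(y)$ be the sum, over these paths, of the product of the rates times the value of $f$ at the end. If $f$ is constant on blocks, so is $Kf$, by Corollary \ref{cor:lump}, Lemma \ref{lm:shape} and induction on the length. Since $g$ is a symmetry, $K(f\circ g)(x)=Kf(gx)$, and this equals $Kf(x)$ because $x\in Z_g$.

Let $f$ be the indicator of the block of $z$. The function $f-f\circ g$ vanishes on $Z_g$. Thus $0=K(f-f\circ g)(x)$ is a positive multiple of $1-f(gz)$, and $gz\sim z$.
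\end{proof}

\begin{lemma}\label{lm:walls}
If $Z_g$ contains one spread state, it contains all of them.
\end{lemma}
\begin{proof}
By \eqref{eq:shape} and Lemma \ref{lm:force},
\begin{equation}\label{eq:closed}
\text{$Z_g$ is closed under shape-changing moves out of states with distinct queue lengths.}
\end{equation}
Let $x\in Z_g$ be spread. We reach $x+e_i$ or $x-e_i$ by sending one customer along a simple route from $0$ to $i$ or from $i$ to $0$. On the way the queue lengths differ pairwise by at least $2$, so \eqref{eq:closed} gives $x\pm e_i\in Z_g$. Now take two spread states that order the nodes in the same way. Each is joined to their coordinatewise maximum by unit steps through spread states, raising the longest queue first. So $Z_g$ contains all spread states with the order of $x$.

It remains to exchange two nodes $i,j$ that are consecutive in this order, with $x_i>x_j$. Choose a move $(i,l)$ and put $\eta=e_l-e_i$. Choose a state $z$ with $z_i=z_j$ and otherwise ordered as $x$, such that all other pairs among $0,z_1,\dots,z_J$ differ by at least $20$. Consider the states $z+t\eta$ for $|t|\le4$. Their queue lengths are distinct when $t\ne0$. The move $(i,l)$ changes the shape at each of them: if $l\notin\{0,j\}$ the queue lengths at $i$ and $l$ are far apart, and if $l=j$ their difference is even. The state $z-4\eta$ is spread and has the order of $x$. So \eqref{eq:closed} gives $z+t\eta\in Z_g$ for $-4\le t\le0$.

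By \eqref{eq:shape}, a move from $z$ to the shape of $z+\eta$ can only end at $z+\eta$ or at
$$
z'=\begin{cases}z-\eta&\text{if }l=j,\\ z-e_j+e_l&\text{if }l\ne j.\end{cases}
$$
In the first case we already know that $z'\in Z_g$. In the second case $z'-4\eta$ is spread with the order of $x$, and four moves $(i,l)$, to which \eqref{eq:closed} applies, lead from it to $z'$. So again $z'\in Z_g$. Lemma \ref{lm:force} now gives $z+\eta\in Z_g$, and \eqref{eq:closed} gives $z+4\eta\in Z_g$. This state is spread, and its order is that of $x$ with $i$ and $j$ exchanged.
\end{proof}

The next lemma connects spread states with arbitrary ones. We need it also for \emph{forward moves}, which are the pairs $(i,j)$ with $p_{ij}>0$. A path of forward moves read backwards is a path of moves, and conversely.

\begin{lemma}\label{lm:lex}
There is a total order $\preceq$ on $E$ with the following property. For each $z$ there are a spread state $x$ and a path of shape-changing moves from $x$ to $z$, such that every path from $x$ with the same sequence of shapes ends at a state $z'\preceq z$. The same holds for forward moves, with a possibly different order.
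\end{lemma}
\begin{proof}
The proof only uses that $0$ can be reached from every node, so it covers both cases. Number the nodes so that each $i\ge1$ has a move $(i,\alpha(i))$ with $\alpha(i)<i$. Write $z'\prec z$ if $z'_i<z_i$ at the largest index $i$ where the two states differ.

Start from the spread state $x_i=2^{J-i}(|z|+4)$. The path has phases $i=J,J-1,\dots,1$, and phase $i$ repeats the move $(i,\alpha(i))$ until queue $i$ has length $z_i$. Customers only pass to smaller indices, so the path ends at $z$. Moreover $x_l>x_{l+1}+\dots+x_J$ for each $l$. Hence during phase $i$ the queues $1,\dots,i-1$ have distinct lengths and are longer than all the others. In particular every move changes the shape.

Take another path from $x$ with the same shapes. By \eqref{eq:shape} and induction on the number of moves, during phase $i$ it agrees with ours on the nodes below $i$, and each of its moves has target $\alpha(i)$ and a source of index at least $i$. Suppose that it first differs from ours in phase $i$. It then takes a customer from a node $l>i$. Just before this move the queues above $i$ have lengths $z_{i+1},\dots,z_J$, and they receive nobody afterwards. So its end $z'$ has $z'_l<z_l$ and $z'_n\le z_n$ for all $n>i$, which gives $z'\prec z$.
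\end{proof}

\begin{lemma}\label{lm:orbits}
The symmetries $g$ with $Z_g=E$ form a group $\Gamma$, and the blocks are its orbits.
\end{lemma}
\begin{proof}
As $\sim$ is an equivalence relation, $\Gamma$ is a group and every block is a union of orbits.

Suppose that $Z_g$ contains a spread state but misses some state of level $k$. Let $z$ be the $\preceq$-least state of $E_k\setminus Z_g$, and take the path to $z$ given by Lemma \ref{lm:lex}. It starts in $Z_g$ by Lemma \ref{lm:walls}, and all paths from its start with the same shapes end in $Z_g\cup\{z\}$. Lemma \ref{lm:force} gives $z\in Z_g$, a contradiction. Hence $g\in\Gamma$ whenever $Z_g$ contains a spread state. By Lemma \ref{lm:spread}, the block of a spread state $x$ is therefore $\Gamma x$.

Now let $B$ be any block, and let $z$ be its least element in the order that Lemma \ref{lm:lex} gives for forward moves. Take the corresponding path of forward moves from a spread state $x$ to $z$. Read backwards, it is a path of shape-changing moves from $z$ to $x$. Let $y\in B$. A copy of this path from $y$ has the same shapes and ends at $gx$ for some $g\in\Gamma$. We apply $g^{-1}$ to the copy and read it backwards. The result is a path of forward moves from $x$ to $g^{-1}y$ with the same shapes as the original one, so $g^{-1}y\preceq z$. But $g^{-1}y\in B$, and hence $g^{-1}y=z$. Thus $B=\Gamma z$.
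\end{proof}

\section{Strategy-free signals and dominant strategies}\label{sc:main}
We now drop the standing assumptions on the signal and put the pieces together.

\begin{theorem}\label{thm:main}
Consider an open Jackson network of single-server nodes as in Section \ref{sc:model}, with any routing matrix, any service rates and any $\lambda>0$. A signal is strategy-free if and only if it reveals either
\begin{itemize}
\item[(i)] the partition into levels, that is, the total number of customers, or
\item[(ii)] the partition into the orbits of a group of symmetries of the network.
\end{itemize}
In {\rm(ii)} the trivial group corresponds to the whole state.
\end{theorem}
\begin{proof}
In case (i) the rate $r_q$ is constant on levels, and by \eqref{eq:product} the belief is proportional to $m$ on the announced level. In case (ii) the transition rates are invariant under the group for every $q$. So is $\pi_q$, by uniqueness, and the belief is uniform on the announced orbit.

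Conversely, let the signal be strategy-free. Either every level is one block, or by Lemma \ref{lm:orbits} the blocks are the orbits of a group $\Gamma$ of symmetries. Each $\sigma_s$ is supported in one block, say of level $k$, and it remains to show that it is constant there. By Lemma \ref{lm:local}(a), $U\sigma_s\in M_{k+1}$. In the first case $U\sigma_s$ is a constant $a$. Since $U$ is injective and $U1=1$, we get $\sigma_s=a$ on $E_k$. In the second case, for $g\in\Gamma$,
$$
U(\sigma_s\circ g)=(U\sigma_s)\circ g=U\sigma_s ,
$$
and injectivity gives $\sigma_s\circ g=\sigma_s$.
\end{proof}

\begin{corollary}\label{cor:onebit}
Suppose that the message of a strategy-free signal has different laws in two states of the same level. Then every message determines the multiset of queue lengths. If the service rates are distinct, or the network is a tandem line, every message determines the state.
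\end{corollary}
\begin{proof}
The assumption excludes case (i), and the shape is constant on orbits. In the two special cases the only symmetry is the identity.
\end{proof}

\begin{remark}
The theorem can be read without the game. Let a controller choose the admission rate as a function of a summary of the state. The stationary law given the summary is unaffected by the control only in cases {\rm(i)} and {\rm(ii)}. For example, divide the nodes into two or more zones, one of which contains distinct nodes $i$ and $j$. The vector of zone totals never has this property. It is strictly finer than the count, and it does not separate the states $2e_i$ and $e_i+e_j$, which have different shapes.
\end{remark}

We close with the first-come first-served tandem network, where $p_{01}=p_{12}=\dots=p_{J0}=1$. Let $S=(S_1,\dots,S_J)$ be the sojourn times of a customer who joins. Their law $\Pr_x$ depends only on the state $x$ that she finds. She gets a utility $u(S)$ if she joins and $0$ if she balks. A strategy is \emph{dominant} if, against every stable strategy of the others, it is optimal on every message of positive probability.

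\begin{corollary}\label{cor:dominant}
Consider a first-come first-served tandem network of exponential single-server nodes, with any rates. A signal admits a dominant strategy for every bounded, measurable, non-increasing utility $u$ if and only if it reveals the total number of customers or the whole state. For any other signal there are deadlines $t_1,\dots,t_J$ and a fee $\theta\in(0,1)$ such that no strategy is dominant for
$$
u(S)=\one\{S_1\le t_1,\dots,S_J\le t_J\}-\theta .
$$
\end{corollary}
\begin{proof}
If the signal is strategy-free, the expected utility given a message does not depend on the strategy of the others. It is then dominant to join exactly when this quantity is nonnegative.

For the converse we first show that different beliefs give different laws of $S$. Let $\nu$ be a summable function on $E$ with $\sum_x\nu(x)\Pr_x(S\le t)=0$ for all $t$. We prove that $\nu=0$ by induction on $J$, the case of no nodes being trivial. If $\nu\ne0$, let $n$ be the least value of $x_1$ on its support. Let $G_a$ be the distribution function of a sum of $a+1$ independent exponential variables of rate $\mu_1$, and let $t_1\to0$. If $x_1>n$, then
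$$
\Pr_x(S\le t)\le G_{n+1}(t_1)=o(G_n(t_1)).
$$
If $x_1=n$, then conditionally on $S_1\le t_1$ the probability that another server completes a service before time $S_1$ is $O(t_1)$, uniformly in $x$. Hence, uniformly in such $x$,
$$
\frac{\Pr_x(S\le t)}{G_n(t_1)}\longrightarrow\Pr'_{(x_2+n,\,x_3,\dots,x_J)}(S_2\le t_2,\dots,S_J\le t_J),
$$
where $\Pr'$ refers to the line of nodes $2,\dots,J$. We divide the hypothesis by $G_n(t_1)$ and pass to the limit. By induction $\nu$ vanishes on $\{x_1=n\}$, a contradiction.

Now suppose that the signal reveals neither the count nor the state. A tandem line has no symmetry other than the identity, so by Theorem \ref{thm:main} some message gives different beliefs under two stable strategies. For some $t$ these beliefs give different probabilities to $\{S\le t\}$. Take $\theta$ strictly between them. On that message, joining is the only best response to one of the two strategies and balking is the only best response to the other.
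\end{proof}

\begin{remark}
The necessity in Corollary \ref{cor:dominant} uses a family of utilities. For one fixed utility other signals can work, for example announcing its expected value in the current state. In networks with overtaking, sojourn times also depend on later arrivals. Theorem \ref{thm:main} holds there as well, but it concerns beliefs and does not by itself provide a dominant strategy.
\end{remark}

\section{Conclusions}
We have determined all the signals that let a customer of a single-server Jackson network form her belief without knowing how the others behave. Apart from hiding the names of interchangeable nodes, the only way to withhold information and keep this property is to announce the total count and nothing else. The simplification found by \cite{dauria:kanta} is thus specific to their signal, in every topology. Two questions are not settled here. One is the classification for nodes with several servers, which lie between Theorem \ref{thm:main} and the counterexample of Remark \ref{rm:infinite}. The other is whether linear waiting costs alone suffice for the necessity in Corollary \ref{cor:dominant}.

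\end{document}
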